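# Bouncy Hybrid Sampler as a Universal Device

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bouncy Hybrid Sampler is a family of piecewise deterministic samplers indexed by a vector field $g$. It was proposed as a common framework for several existing methods. This work determines how far that unification goes. In dimension at least two, a Markov process with transition densities is a total variation limit of Bouncy Hybrid Samplers if and only if three conditions hold: it preserves the target with a Gaussian velocity, its velocity is the derivative of its position, and it is reversible up to a velocity flip. No refreshment is needed. In particular, the kinetic Langevin diffusion is such a limit, and no sampler of this kind mixes faster than the Bouncy Hybrid Sampler optimized over $g$.

## 1 Introduction

Many Markov chain Monte Carlo methods attach a velocity to the variable of interest. They differ in how this velocity changes. It follows Hamilton's equations between refreshments in Randomized Hamiltonian Monte Carlo (RHMC) [6]. It is reflected at random times in the Bouncy Particle Sampler (BPS) [7, 16], flipped one coordinate at a time in the Zig-Zag process [5], and driven by white noise in the kinetic Langevin diffusion.

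Markovic and Sepehri [14], and independently and earlier Vanetti et al. [19], introduced the Bouncy Hybrid Sampler (BHS). A vector field $g$ is added to the Hamiltonian force, and bounces against $g$ restore the target. The choices $g=0$ and $g=\nabla U$ give RHMC and the BPS. The family is presented in [14] as a unifying device, although its jump mechanism has to be altered there to cover other samplers. That paper ends by asking which $g$ mixes fastest.

Later work gives convergence rates in the presence of refreshment [1, 13] and a general limit on the possible acceleration [12]. Particular pairs of samplers have also been connected. RHMC is a high-dimensional limit of the BPS [10], velocity-jump processes interpolate between bounces and Hamiltonian dynamics [15], and the BPS is a limit of bouncy Hamiltonian dynamics [8]. To our knowledge, the set of dynamics that can be reached by varying $g$ has not been described.

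We show that, for a fixed target, the only restrictions are the evident ones. Every Markov sampler with transition densities that shares three elementary properties with the BHS is a limit of refreshment-free BHS. The transition kernels converge in total variation, so mixing times are inherited.

The proof builds small optical devices out of $g$. Its closest precedents are the theorems of Plakhov [17] and of Angel, Burdzy and Sheffield [2] on the reflection laws of rough mirrors. From that work we take the use of focusing mirrors behind a small aperture and the packing of cavities on many scales. Our devices must also change the speed, transmit the particle and produce densities. Several other steps adapt known ideas:

- The exchange scheme in Section 4 is that of a cross-flow heat exchanger. A similar scheme appears in [9].
- Section 6 is in the spirit of Shnirelman's approximation of generalized fluid flows [18], and uses purification as in [11].
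- Obtaining densities from random jump times is the method of [3, 4].

### 1.1 Outline

Section 2 collects background, and Section 3 states the results. Section 4 shows how to rearrange a narrow beam of particles at will. Section 5 uses this to realize arbitrary scattering rules on hyperplanes. Section 6 approximates a given sampler in distribution, and Section 7 upgrades the approximation to total variation.

## 2 Background

### 2.1 The Sampler

Throughout, $d\ge2$ and $\pi=e^{-U}$ is a probability density on $\mathbb R^d$, with $U\in C^2$ bounded below. Let $\psi_d$ be the standard normal density and $\rho=\pi\otimes\psi_d$. A *field* is a smooth bounded map $g:\mathbb R^d\to\mathbb R^d$. The BHS $Z=(X,V)$ follows the flow
$$\dot x=v,\qquad \dot v=-\nabla U(x)+g(x).$$
At rate $\langle v,g(x)\rangle_+$, the velocity is reflected in the hyperplane $g(x)^\perp$. At rate $\lambda_0$, it is redrawn from $\psi_d$. Unless stated otherwise, $\lambda_0=0$. The energy $H=U+|v|^2/2$ satisfies $\dot H=\langle v,g\rangle$, which rules out explosion. We also use the *free process*, for which $U=0$ and $\rho$ is infinite.

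A path on $[0,T]$ is *regular* if the derivative of $Z_T$ with respect to the bounce times has rank $2d$. From any starting point, the law of $Z_T$ restricted to regular paths has a density.

**Lemma 1. [Reversal and continuity]**

(a) *For every $\lambda_0$, the measure $\rho$ is invariant. Under it, $(X_{T-t},-V_{T-t})_{t\le T}$ and $(X_t,V_t)_{t\le T}$ have the same finite-dimensional distributions.*

(b) *Suppose the starting points converge, and $g_n\to g$ and $\nabla U_n\to\nabla U$ locally uniformly. Then the processes can be coupled so that the paths converge uniformly on $[0,T]$ in probability. If the first derivatives also converge, the probability that the limit path is regular and the $n$th path is not tends to zero.*

*Proof.* Given $z_0$, a path is determined by its bounce times $t_1<\dots<t_k$, which have density
$$\prod_j\langle v_{t_j-},g(x_{t_j})\rangle_+\ \exp\Big(-\int_0^T\langle v_t,g(x_t)\rangle_+dt\Big).\tag{1}$$
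For fixed bounce times, $z_0\mapsto z_T$ preserves Lebesgue measure. Reversing the path keeps the product and replaces the positive part in the integral by the negative part. Since $H(z_T)-H(z_0)=\int\langle v,g\rangle dt$, the product of (1) with $e^{-H(z_0)}$ is unchanged. This proves the symmetry, and hence invariance. For $\lambda_0>0$, condition on the refreshment times.

For (b), fix bounce times at which (1) is positive for the limit process. Then $g\ne0$ at the bounce points, so the paths and their densities converge by Gronwall's inequality. In the second case, so do the derivatives with respect to the bounce times. Scheffé's lemma gives a coupling in which the bounce times agree with probability tending to one. ∎

To *shrink* $g$ by $\lambda$ at $x_0$ is to replace it by $\lambda^{-1}g((x-x_0)/\lambda)$. On the scale $\lambda$ in space and time, the resulting BHS has field $g$ and force $-\lambda\nabla U(x_0+\lambda x)$. By Lemma 1(b), it converges to the free process as $\lambda\to0$, uniformly for bounded $x_0$.

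### 2.2 Flux, Walls and Rules

The *flux* on a hyperplane with unit normal $\mathsf n$ and surface measure $dS$ is
$$m=|\langle v,\mathsf n\rangle|\,\rho(x,v)\,dS(x)\,dv.$$
Hamiltonian flights and specular reflections preserve flux, and $\rho=m\otimes dt$ along the flights. If $g$ vanishes near some hyperplanes, the stationary BHS therefore crosses them with intensity $m\,dt$. Consequently, the kernel leading from one crossing to the next maps $m$ to a measure at most $m$.

**Lemma 2. [Measurable maps]** *Let $Y_n-Y_n'\to0$ in probability. Suppose the laws of these random vectors are tight and bounded by one locally finite measure. Then the distance between $F(Y_n)$ and $F(Y_n')$ tends to zero in probability, for every Borel map $F$ into a separable metric space.*

*Proof.* By Lusin's theorem, $F$ is uniformly continuous on a compact set which contains $Y_n$ and $Y_n'$ with probability close to one, uniformly in $n$. ∎

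A *wall* is a closed flat piece of hypersurface, used from one or both sides. A *rule* on it is a measurable family of involutions $\sigma_x$ of the arriving velocities, each preserving $|\langle v,\mathsf n\rangle|\psi_d(v)dv$. Two disjoint measurable families of velocity sets with equal flux can always be exchanged by a rule: identify $\mathbb R^d$ with $\mathbb R$ by a Borel isomorphism and match quantiles. Every rule is a limit in measure of rules that are constant on each of finitely many cubes, since $x\mapsto\sigma_x$ is measurable with values in a separable metric space.

The *ideal motion* $\Phi_t$ follows the Hamiltonian flow and replaces $v$ by $-\sigma_x(v)$ at a wall. We consider it only on trajectories with finitely many contacts, all transversal and governed by the rule. There it preserves $\rho$, because the rule preserves flux.

A sequence of fields *imitates* $\Phi$ if $Z_t^n\to\Phi_t(Z_0)$ in probability, for every $t$ and every initial density carried by such trajectories.

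**Lemma 3. [Chaining]** *It suffices to verify imitation on trajectories with at most one contact.*

*Proof.* We may assume that the initial law is at most $C\rho$. Discarding a set of small measure, divide $[0,t]$ into steps of length $\tau$, each with at most one contact and none at its ends. Suppose that $Z_r^n\to\Phi_r(Z_0)$ at the beginning of a step. The law of $Z^n_r$ is at most $C\rho$. Let $A$ be the set of states with at most one contact in time $\tau$. By Lemma 2, $1_A(Z_r^n)\to1$ and $\Phi_\tau(Z_r^n)\to\Phi_{r+\tau}(Z_0)$. By hypothesis, the probability of missing $\Phi_\tau(z)$ by a fixed amount, starting from $z$, tends to zero in $L^1(\rho)$ on bounded subsets of $A$. The Markov property completes the induction. ∎

## 3 Universality of the Bouncy Hybrid Sampler

A *kinetic sampler* is a stationary process $Z=(X,V)$ with càdlàg paths such that

1. $Z_0\sim\rho$;
2. $X_t=X_0+\int_0^tV_s\,ds$;
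3. the reversal symmetry of Lemma 1(a) holds.

Write $\|\cdot\|$ for the total variation norm. For Markov kernels, set
$$\|P-P'\|=\int\|P(z,\cdot)-P'(z,\cdot)\|\,\rho(dz).$$

**Theorem 4. [Universality of BHS]** *Let $P_t$ be the transition function of a strong Markov process on $\mathbb R^{2d}$ with càdlàg paths. Suppose that $P_t(z,\cdot)$ has a density for all $z$ and all $t>0$. The following are equivalent.*

(i) *The process started from $\rho$ is a kinetic sampler.*

(ii) *There are Bouncy Hybrid Samplers, with any fields and refreshment rates, whose transition functions satisfy $\|P^n_t-P_t\|\to0$ for every $t>0$.*

(iii) *The same holds with compactly supported fields and $\lambda_0=0$.*

*Proof that (iii) ⇒ (ii) ⇒ (i).* The first implication is trivial. Under (ii), $\rho$ is invariant for $P_t$, and the stationary finite-dimensional distributions converge in total variation. This gives properties 1 and 3. Expand $\mathbb E|X_t-X_0-\int_0^tV_sds|^2$ into integrals of mixed second moments of $X_t-X_0$ and the $V_s$. These converge, because fourth moments are uniformly bounded. Hence property 2 holds as well. ∎

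The implication (i) ⇒ (iii) is proved in Section 7. It relies on the following result, proved in Section 6, which requires neither densities nor the Markov property. Put $\|x\|_T=|x_0|+\int_0^T|\dot x_t|dt$.

**Proposition 5. [Approximation in distribution]** *For every kinetic sampler $Z$, there are stationary BHS $Z^n$, with compactly supported fields and $\lambda_0=0$, and a coupling under which $\|X^n-X\|_T\to0$ almost surely for every $T$.*

Define the mixing time from a typical point by $t_{\rm mix}(P,\varepsilon)=\inf\{t:\|P_t-\rho\|<\varepsilon\}$, where $\rho$ is viewed as a constant kernel.

**Corollary 6. [Optimizing over $g$]**

(a) *If $P$ is a kinetic sampler as in Theorem 4, then $\inf_g t_{\rm mix}(P^g,\varepsilon)\le t_{\rm mix}(P,\varepsilon)$. The same holds for the worst-case mixing time over initial laws $\nu\le M\rho$.*

(b) *Let $\phi$ be bounded and continuous. The infimum over $g$ of the stationary mean squared error of $T^{-1}\int_0^T\phi(X_t)dt$ equals its infimum over all stationary càdlàg processes with properties 1 and 2.*

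*Proof.* Part (a) follows from (iii) and the bound $\|\nu P_t^n-\nu P_t\|\le M\|P^n_t-P_t\|$. For (b), the equal mixture of such a process and its time reversal is a kinetic sampler with the same error. Apply Proposition 5. ∎

**Remarks.**

- The stationary discretized output $(Z_{i\delta})_{i\le N}$ of the two samplers in (iii) differs in total variation by at most $N\|P_\delta^n-P_\delta\|$. Asymptotically, no test can tell them apart.
- Statement (iii) fails for $d=1$. There $v^2/2+U(x)-\int_0^xg$ is conserved, so the kernels are singular.
- Time always means process time. We give no bound on the cost of simulating the fields we construct.

### 3.1 Special Instances

- **Kinetic Langevin diffusion.** The process $dX=Vdt$, $dV=-\nabla U(X)dt-\gamma Vdt+\sqrt{2\gamma}\,dB$ is a kinetic sampler, and it has transition densities by Girsanov's theorem. Theorem 4 applies for every $\gamma>0$.
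- **Other jump mechanisms.** Proposition 5 covers the Zig-Zag process with Gaussian velocities, and the stochastic bounces and partial refreshments of [14, Section 6].
- **Samplers with memory.** It also covers exact Hamiltonian Monte Carlo with a fixed integration time, started at a uniform phase.

## 4 Operations on a Narrow Beam

This section concerns the free process. Write $x=(x_1,y)$ and $v=(v_1,v_y)$.

### 4.1 Gates and Mirrors

Let $g=b(x_1)e_1$, where $b\ge0$ is positive exactly on $(0,1)$ and has integral $\Delta$. Both $v_y$ and $v_1^2/2-\int_0^{x_1}b$ are conserved. The bounce rate is $b(x_1)(v_1)_+$. Call $x_1<0$ the *low side* and $x_1>1$ the *high side*.

- A particle from the low side passes with probability $e^{-\Delta}$ and gains energy $\Delta$. Otherwise it is reflected.
- A particle from the high side with $v_1^2/2>\Delta$ passes and loses energy $\Delta$.
- A particle from the high side with $v_1^2/2<\Delta$ is reflected. It turns around, and each attempt to leave succeeds with probability at least $e^{-\Delta}$.

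A surface with this behavior is a *gate* of height $\Delta$. A high gate, met from its high side, is a *mirror*.

A gate on a compact piece of smooth hypersurface with signed distance $\delta$ is approximated by the field $\lambda^{-1}b(\delta/\lambda)\nabla\delta$, cut off near the edge. On the scale $\lambda$ this field converges to the flat one. By Lemma 1(b), the laws converge as $\lambda\to0$ along all routes with finitely many transversal interior contacts and normal energies different from the thresholds.

### 4.2 Three Elements

For a large parameter $r$, describe a particle moving nearly along $e_1$ by
$$y=rq,\qquad v_y=w/r,\qquad x_1=r^2\zeta,\qquad E=v_1^2/2,\qquad s=\sqrt{2E}.$$
The *ray* $(q,w,E)$ lies in $\Omega=\mathbb R^{d-1}\times\mathbb R^{d-1}\times(0,\infty)$, which carries the measure $\mu=e^{-E}dq\,dw\,dE$. The following elements act on rays in the limit $r\to\infty$.

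**Drift.** An empty stretch of $\zeta$-length $t>0$ acts by $\mathsf D_t(q,w,E)=(q+tw/s,w,E)$.

**Kick.** Let $a\in C_c^\infty(\mathbb R^{d-1};\mathbb R^{d-1})$, and let $\chi$ be a bump function of integral one. The field $(0,r^{-1}a(y/r)\chi(x_1))$ causes a bounce with probability $O(r^{-2})$. It acts by $w\mapsto w+a(q)/s$.

**Coupler.** Fix $\Delta>0$ and an open interval $I$ with compact closure in $(0,\infty)$. Let $Q=(0,1)^{d-1}\times W$, where $W$ is a bounded open box on which $w_1>2\sqrt{2(\sup I+\Delta)}$. Put a gate of height $\Delta$ on $\{\zeta=0,\ q\in[0,1]^{d-1}\}$, with high side $\zeta>0$. Put two large bounded mirrors facing it, the first in $\{\zeta=-1,\ q_1\ge1\}$ and the second in $\{\zeta=1,\ q_1\le0\}$.

Label incoming and outgoing rays by where their lines meet $\zeta=0$. The coupler then acts as the following kernel, placed between two drifts. For $(q,w)\in Q$ and $E\in I$, put $\ell=(q,w,E)$ and $\ell'=(q,w,E+\Delta)$.

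| Transition | Probability | Surfaces met |
|---|---|---|
| $\ell\mapsto\ell'$ | $e^{-\Delta}$ | gate |
| $\ell\mapsto\mathsf D_2\ell$ | $1-e^{-\Delta}$ | gate, first mirror |
| $\mathsf D_{-2}\ell'\mapsto\mathsf D_2\ell$ | $1$ | second mirror, gate, first mirror |

The bound on $w_1$ excludes any other contact. Rays that miss all three surfaces are unchanged. We discard all remaining rays.

Starting from $\mu$, the ray $\ell'$ receives density $e^{-E-\Delta}$. The ray $\mathsf D_2\ell$ receives $(1-e^{-\Delta})e^{-E}+e^{-E-\Delta}=e^{-E}$. The three routes are run backwards with probabilities $1$, $1-e^{-\Delta}$ and $e^{-\Delta}$.

A *word* is a finite sequence of elements. It defines a sub-Markov kernel $\mathsf W$ with $\mu\mathsf W\le\mu$. A ray traveling backwards, labeled by the forward ray it retraces, follows the $\mu$-adjoint of $\mathsf W$. Both facts are clear for drifts and kicks, and were just checked for couplers.

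### 4.3 Sorting Rays

Let $(A_j)$ and $(B_j)$ be finite families of disjoint subsets of $\Omega$, with $\mu(A_j)=\mu(B_j)<\infty$. Write $(A_j)\leadsto(B_j)$ if there are words that make the error
$$\sum_j\int_{A_j}\big(1-\mathsf W(\ell,B_j)\big)\,\mu(d\ell)$$
arbitrarily small. Since $\mu\mathsf W\le\mu$, errors add under concatenation. So the relation is transitive, and it passes to limits of the sets in measure.

**Proposition 7. [Sorting]** *The relation $(A_j)\leadsto(B_j)$ always holds.*

*Proof. Step 1: shears.* Let $\mathcal G$ consist of the $\mu$-preserving bijections that are limits, locally in measure, of products of drifts and kicks. It is closed under such limits. By Lemma 2 it is closed under composition, and $(A_j)\leadsto(\Psi A_j)$ for $\Psi\in\mathcal G$. We claim that $\mathcal G$ contains all Borel shears
$$\mathsf K[a]:w\mapsto w+a(q,E),\qquad \mathsf S[b]:q\mapsto q+b(w,E).$$

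By approximation it contains $\mathsf K[a(q)/s]$ for every Borel $a$. For $\beta=\beta(E)$,
$$\lim_{t\to0}\mathsf K[-\beta/t]\,\mathsf D_t\,\mathsf K[\beta/t]=\mathsf S[\beta/s],\qquad \mathsf S[-\beta]\,\mathsf K[a(q)/s]\,\mathsf S[\beta]=\mathsf K[a(q+\beta)/s].\tag{2}$$
Let $\mathsf e$ be the first unit vector of $\mathbb R^{d-1}$. The first identity gives $\mathsf S[M\mathsf e/E]\in\mathcal G$ for all real $M$. In the second, take $\beta=M\mathsf e/E$ and $a(q)=\varphi(q_1/M)$ with $\varphi$ continuous. Letting $M\to\infty$ gives $\mathsf K[\varphi(1/E)/s]\in\mathcal G$. Hence $\mathcal G$ contains $\mathsf K[\beta(E)]$, and by (2) also $\mathsf S[\beta(E)]$, for all Borel $\beta$.

Next take finitely many disjoint intervals $I_i$ and compactly supported maps $a_i$. In (2), use $\beta=\sum_i iM\mathsf e\,1_{I_i}$ and $a(q)=\sum_ia_i(q-iM\mathsf e)$. Letting $M\to\infty$ gives $\mathsf K[\sum_i1_{I_i}(E)a_i(q)/s]$. By density we obtain every $\mathsf K[a]$.

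Finally, $\mathsf F=\mathsf K[-sq]\,\mathsf D_1\mathsf K[-sq]$ maps $(q,w)$ to $(w/s,-sq)$. Thus $\mathsf F^{-1}=\mathsf F^3\in\mathcal G$, and $\mathsf F^{-1}\mathsf K[a]\mathsf F=\mathsf S[-a(w/s,E)/s]$. This proves the claim.

*Step 2: fixed energy.* Suppose the slices of $A_j$ and $B_j$ at almost every energy have equal volume. Approximate the sets by unions of products of grid cubes with short energy intervals, using equally many cubes for $A_j$ and $B_j$ over each interval. Label the cubes by $\mathbb Z^{d-1}\times\mathbb Z^{d-1}$.

Over each interval, we must realize a bijection $(i_k,j_k)\mapsto(i_k',j_k')$ between finite sets of labels. Choose an integer $M$ such that the $i_k+Mj_k$ are distinct, and so are the $i_k'+Mj_k'$. In the chain
$$(i_k,j_k)\to(i_k+Mj_k,j_k)\to(i_k+Mj_k,k\mathsf e)\to(i_k'+Mj_k',k\mathsf e)\to(i_k'+Mj_k',j_k')\to(i_k',j_k'),$$
each arrow changes one label by a function of the other. It is therefore a shear, and $(A_j)\leadsto(B_j)$.

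*Step 3: changing the energy.* Let $|B|=e^\Delta|A|$ and $\theta=e^{-\Delta}$. We show that $A\times I$ can be moved to an unoccupied set $B\times(I+\Delta)$, and conversely, while finitely many other sets stay in place.

Cut $A$ into $N$ parts of equal volume, the *low cells*. Choose $N'=\lfloor N/\theta\rfloor$ disjoint parts of $B$ of that volume, the *high cells*. Using Step 2, move low cell $i$ and high cell $j$ to the two inputs of a coupler, and move everything else to rays that miss it. Apply the coupler and move the sets back. Up to an arbitrarily small error, this operation $(i,j)$ sends low cell $i$ to high cell $j$ with probability $\theta$, and otherwise leaves it in place. It sends high cell $j$ to low cell $i$ surely.

In round $j=1,\dots,N'$, apply $(1,j),\dots,(N,j)$ in this order. In each round, a ray in low cell $i<N$ advances to low cell $i+1$ with probability $\theta$. A ray in low cell $N$ moves with probability $\theta$ to a high cell, and stays there. If $\Sigma\sim\mathrm{Bin}(N',\theta)$, the fraction of the low mass that remains low is
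$$N^{-1}\mathbb E(N-\Sigma)_+\le(1+\sqrt N)/N.$$
This gives the upward move. The operations preserve $\mu$ on the cells, so an equal mass moves down. This gives the converse.

*Step 4.* Approximate $A_j$ and $B_j$, keeping their measures equal, by finite unions of product sets over the intervals of one energy grid. By Step 3, raise all pieces of the $A_j$ to one high interval. Rearrange them by Step 2, and lower them to the pieces of the $B_j$. ∎

## 5 Realizing Arbitrary Scattering Rules

### 5.1 A Cavity

**Proposition 8. [Cavity]** *Let $\sigma$ be a flux-preserving involution of $\{v_1>0\}$, and let $\varepsilon>0$. Start the free process at $(0,y)$, with $y$ uniform in the aperture $(0,1)^{d-1}$ and $v$ drawn from the normalized flux. There is a field with compact support in $\{x_1>0\}$ such that, with probability greater than $1-\varepsilon$, the particle returns to $\{x_1=0\}$ inside the aperture with velocity within $\varepsilon$ of $-\sigma(v)$.*

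*Proof.* Intersect a fine partition with its image under $\sigma$. This gives finitely many disjoint sets $C_j$ of diameter less than $\varepsilon$, carrying almost all the flux, with $\sigma C_j=C_{j'}$.

Place a mirror on the inside of the paraboloid $|x|=x_1+r$, truncated to $r/C\le x_1\le Cr$ with $C$ large. Write $v=s\omega$ with $|\omega|=1$. The particle meets the paraboloid at a point $x=r\omega/(1-\omega_1)+O(1)$. There
$$\omega=\frac{x}{|x|}-\frac{y^\perp}{|x|}+O(r^{-2}),$$
where $y^\perp$ is the projection of $(0,y)$ on $\omega^\perp$. The mirror sends $x/|x|$ to $e_1$. Let $O_\omega$ be the reflection exchanging $\omega$ and $e_1$. The outgoing ray converges to
$$\Theta(y,v)=\Big(\frac{\omega_y}{1-\omega_1},\ -s(1-\omega_1)\,O_\omega y^\perp,\ \frac{s^2}2\Big).$$
The first component is the stereographic projection, with Jacobian $(1-\omega_1)^{1-d}$. The second is linear in $y$, with Jacobian $s^{d-1}(1-\omega_1)^{d-1}\omega_1$. So $\Theta$ is a diffeomorphism onto its image, and $dq\,dw\,dE=v_1\,dy\,dv$. It therefore maps flux to a multiple of $\mu$. By the same expansion, returning rays follow $\Theta^{-1}$.

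Put $A_j=\Theta((0,1)^{d-1}\times C_j)$ and $J(q,w,E)=(q,-w,E)$. Choose disjoint sets $B_j$ with $\mu(B_j)=\mu(A_j)$ and $JB_j=B_{j'}$. Behind the paraboloid, place a word sending $(A_j)$ to $(B_j)$ with small error, followed by a flat mirror normal to $e_1$. Separate consecutive parts by gaps of length $O(r)$, which vanish on the $\zeta$ scale.

The flat mirror acts on labels by $J$. The adjoint word sends $(B_j)$ to $(A_j)$ with the same error. So with high probability, the limiting round trip is
$$A_j\to B_j\to B_{j'}\to A_{j'}.$$
The particle then leaves through the aperture with velocity in $-C_{j'}$. The conclusion is an open condition, so it persists for large $r$. It persists again when the gates and mirrors are replaced by thin fields. ∎

### 5.2 From Reflection to Transmission

A *slab* is a field supported in $\{|x_1|<1\}$ and $\mathbb Z^{d-1}$-periodic in $y$. A *random entry* into it has velocity law proportional to $|v_1|\psi_d(v)dv$, on the side dictated by the sign of $v_1$, and has $y$ uniform modulo $\mathbb Z^{d-1}$.

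**Proposition 9. [Slab]** *Let $\sigma$ be an involution of $\mathbb R^d$ preserving $|v_1|\psi_d(v)dv$, and let $\varepsilon>0$. There is a slab which the free process, after a random entry with velocity $v$, leaves with velocity within $\varepsilon$ of $-\sigma(v)$, with probability greater than $1-\varepsilon$.*

*Proof. Step 1: one-sided walls with any rule can be imitated.* In Proposition 8 we may also require that the field and the successful paths lie in
$$\mathcal C=\{0\le x_1\le C,\ \operatorname{dist}(y,[0,1]^{d-1})\le Cx_1\},$$
by taking $C$ large. This compact set touches $\{x_1=0\}$ only in the closed aperture.

Finitely many disjoint shrunken copies of $\mathcal C$ can be placed behind a cube of the wall, at arbitrarily small depth, so that their apertures cover almost all of it. Indeed, each compact subset of the uncovered part is at positive distance from the copies already placed. Much smaller copies on a grid therefore cover a further fixed fraction of the uncovered part, and we iterate.

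Approximate the rule by one that is constant on cubes, and use such copies behind each cube. This gives imitation for one contact, and Lemma 3 applies.

*Step 2: a channel.* Consider the channel $0<x_1<\Lambda$, $0<x_2<1$, with open ends. Suppose first that its floor and ceiling reflect specularly. Along a trajectory, $|v|$ and $b=2|v_1/v_2|$ are constant, and consecutive floor hits are $b$ apart in $x_1$. Call a floor hit *marked* if
$$\Lambda\{\Lambda|v|\}\le x_1<\Lambda\{\Lambda|v|\}+b,$$
where $\{\cdot\}$ is the fractional part. A trajectory has at most one marked hit, and marking is invariant under reversal.

Let $\nu$ be the law of the entry velocity. We claim that, for a random entry restricted to $v\in C$, the density of $\theta=x_1/\Lambda$ at the marked hit converges in $L^1(0,1)$ to the constant $\nu(C)$ as $\Lambda\to\infty$.

The law $\nu$ is a product $\nu_1\otimes\nu_2$ of a speed law and a direction law. By approximation, take $C=I\times C'$, where $I$ is a compact interval and $C'$ is a compact set of directions on which $\omega_1$ and $\omega_2$ have fixed nonzero signs. Given $v$, floor hits have intensity $2\chi/b$ in $x_1$. Here $\chi$ is the indicator that $x_1/b$, or $(\Lambda-x_1)/b$ for entries from the right, lies in a certain half of $\mathbb R/\mathbb Z$. The density in question is therefore
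$$\int_{C'}\frac{2\Lambda}{b}\,\chi\ \nu_1\big(s\in I:\ \theta-b/\Lambda<\{\Lambda s\}\le\theta\big)\,\nu_2(d\omega).$$
By a Riemann sum, the inner probability is $(b/\Lambda)(\nu_1(I)+o(1))$, uniformly on $C'$. Since $1/b$ has a density, the Riemann–Lebesgue lemma gives $\int_{C'}2\chi\,d\nu_2\to\nu_2(C')$. So the densities converge pointwise to $\nu(C)$. Their mass is at most $\nu(C)$, and the claim follows.

Choose sets $C_j$ for $\sigma$ as in Proposition 8. For $x$ on the floor, let $S_j(x)$ be the set of marked arrival velocities whose specular trajectory entered with velocity in $C_j$. Flux is conserved and $\nu(C_j)=\nu(C_{j'})$. By the claim, $S_j(x)$ and $S_{j'}(x)$ have equal flux up to an error whose integral over $x_1$ tends to zero.

Define a new rule on the floor. It exchanges subsets of $S_j(x)$ and $S_{j'}(x)$ of the largest possible equal flux. It is the identity on the other marked velocities, and it remains specular on unmarked ones.

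With high probability, a particle entering with $v\in C_j$ now moves specularly to its marked hit and is exchanged there. It then retraces a trajectory that entered in $C_{j'}$. So it leaves with velocity in $-C_{j'}$.

*Step 3.* Fix a large integer $\Lambda$. Stack copies of the channel in the $x_2$ direction, separated by layers of small rational thickness. Imitate all floors and ceilings by cavities inside these layers. The rule does not depend on $x_3,\dots,x_d$, so the field can be taken periodic. Shrinking it gives the slab. ∎

### 5.3 Plates

The *plates* with spacing $h$ are the two-sided walls $\Gamma=\{x_1\in h\mathbb Z\}$.

**Proposition 10. [Plates]** *For the energy $U$ and any rule on $\Gamma$, the ideal motion is imitated by compactly supported fields.*

*Proof.* Approximate the rule in measure by one that is constant on each of finitely many cubes. On each cube place the corresponding slab, shrunk by $\lambda$ and cut off near the edge of the cube.

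Consider trajectories with one contact, and an initial law at most $C\rho$. The law of the state on entering the slab is bounded by a multiple of the flux. As $\lambda\to0$, this state converges to the ideal contact state. By Lemma 2, the values of the rule at these two states are close in probability. Under the flux, the entry point becomes uniform modulo the period, and the motion inside converges to the free process. Proposition 9 now gives the required exit velocity, after a time and a displacement tending to zero. Take a diagonal sequence and apply Lemma 3. ∎

## 6 Approximation in Distribution

We first replace a kinetic sampler by polygons whose smoothed occupation density is bounded pointwise. For a density $k$ on $\mathbb R^{2d}$, put $k_t(x,v)=k(x-tv,v)$.

**Lemma 11. [Polygons]** *Let $L\ge1$ and $\varepsilon\in(0,1)$. There are a random polygon $\gamma$ on $[0,L]$ and a smooth probability density $k$, compactly supported in $\{|\xi|+L|\xi'|<\varepsilon\}$, with the following properties. The polygon takes finitely many values and has pieces of a common duration. Its law is within $\varepsilon$ of that of $X$ in the Prokhorov distance for $\|\cdot\|_L$. Moreover,*
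$$f(x,v):=\frac1L\int_0^L\mathbb E\,k_t(x-\gamma_t,v-\dot\gamma_t)\,dt\le(1+\varepsilon)\rho(x,v).\tag{3}$$

*Proof.* Let $Y_t=X_{at}$ with $a<1$. Then $\|Y-X\|_L\to0$ as $a\to1$, and $(Y_t,\dot Y_t)\sim\pi\otimes\mathcal N(0,a^2I)$. Choose $r$ with $\mathbb P(\sup_{t\le L}|Y_t|>r-1)<(1-a)/2$.

We have $|v|^2\le|v-v'|^2/a^2+|v'|^2/(1-a^2)$, and $\pi$ is continuous and positive. So for $k$ with small enough support,
$$\mathbb E\,k_t(x-Y_t,v-\dot Y_t)\le a^{-d-1}\rho(x,v)\qquad(|x|\le r+1,\ v\in\mathbb R^d,\ t\le L).$$

Set the velocity to zero whenever it exceeds $M$, and then approximate it by step functions. This gives a finitely valued polygon $\gamma$ of speed at most $M$ with
$$\mathbb E\min(1,\|\gamma-Y\|_L)\le2L\,\mathbb E\big[|\dot Y_0|;|\dot Y_0|>M\big]=o\big(e^{-(M+1)^2/2}\big).$$
The functions $k_t$ are uniformly bounded and Lipschitz. For large $M$, it follows that $f\le a^{-d-2}\rho$ on $\{|x|\le r+1,\ |v|\le M+1\}$.

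Now condition $\gamma$ on the event $\sup|\gamma|\le r$, which has probability at least $a$. Then $f$ vanishes outside that set, and $f\le a^{-d-3}\rho$. Take $a$ close to one. ∎

*Proof of Proposition 5.* Fix $T$, $L>\max(T,1)$ and $\varepsilon$, and apply Lemma 11. Let $\gamma$ take the value $\gamma^j$ with probability $p_j$. Let $u_i^j$ be its velocity on the $i$th piece, and $\tau$ the duration of a piece. Let $(\xi,\xi')$ be independent of $\gamma$, with density $k$.

Choose $c>0$ so that, with probability at least $1-\varepsilon$, all the vectors $u_i^j+\xi'$ have first coordinate larger than $c$ in absolute value. We use only such pairs $(j,\xi')$. Implied constants below may depend on everything except the spacing $h$.

*Step 1: itineraries.* A *flight* is a Hamiltonian trajectory from a plate to an adjacent one. Given $(j,\xi')$ and $x\in\Gamma$, define an *itinerary* starting at $x$. For each piece $i$ in turn, it makes $N_i=\lfloor\tau|v_1|/h\rfloor$ consecutive flights, each launched with velocity $v=u_i^j+\xi'$. Give the itineraries the weight
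$$\frac{h\,p_j}{2(1+2\varepsilon)L}\,k(x-\gamma_0^j,\xi')\,dS(x)\,d\xi'.\tag{4}$$

A flight lasts $h/|v_1|+O(h^2)$ and has displacement $hv/|v_1|+O(h^2)$. The derivative of its endpoint with respect to its starting point along the plate is $I+O(h^2)$. So after $l$ flights of piece $i$, the position is
$$x+\gamma^j_t-\gamma_0^j+t\xi'+O(h),\qquad t=(i-1)\tau+lh/|v_1|.$$
This is an injective function of $x$ with Jacobian $1+O(h)$. The launch state of the next flight thus has density at most
$$\frac{h\,p_j}{2(1+2\varepsilon)L}\big(k_t(x-\gamma_t^j,v-u^j_i)+O(h)\big).$$

Summing over $l$ gives a Riemann sum with step $h/|v_1|$. The total density of all launch states is therefore at most $(|v_1|f+O(h))/(2+4\varepsilon)$. It is carried by a fixed compact set on which $|v_1|\ge c$. By (3), *the total measure of all flights is at most $m/2$* for small $h$.

*Step 2: separating the itineraries.* The *type* of an itinerary consists of $j$, the numbers $N_i$, and the signs of $v_1$ on the pieces. There are finitely many types. Let $\kappa$ index a type together with the rank of a flight in it, and let $\nu_\kappa$ be the measure of that flight under (4).

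Restrict attention to flights along which $|x|,|v|<C$ and $|v_1|>c/2$, with $C$ large. On such a flight, $\partial x_t/\partial v=t(I+O(h^2))$. So its endpoints $x,x'$ and its duration $t$ serve as coordinates, in which $m$ has a density. The velocity along the flight is $(x'-x)/t+O(h)$.

Identify each leftward flight with its reversal. Reversal preserves $m$, so Step 1 gives $\sum_\kappa\nu_\kappa\le m$. For each $(x,x')$ and each interval of the grid $h^2\mathbb Z$ in the variable $t$, cut out consecutive subintervals whose $m$-masses equal the $\nu_\kappa$-masses of that interval.

Undoing the identification gives Borel sets of flights $A_\kappa$. These sets and their reversals $\bar A_\kappa$ are all disjoint. Moreover, $m|_{A_\kappa}$ and $\nu_\kappa$ give the same joint distribution to the endpoints and the grid interval.

*Step 3: the rule.* Let $\kappa'$ follow $\kappa$ in the same type. The terminal point under $\nu_\kappa$ and the initial point under $\nu_{\kappa'}$ have the same distribution. Hence, at almost every $x\in\Gamma$, the arrival velocities of $A_\kappa$ and of $\bar A_{\kappa'}$ have equal flux. Let $\sigma_x$ exchange these two sets, for every such pair, and let it be the identity elsewhere.

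The ideal motion then carries $m|_{A_\kappa}$ to $m|_{A_{\kappa'}}$. A trajectory starting in the first set of a type runs through all the sets of that type. It starts within $\varepsilon$ of $\gamma_0^j$. In piece $i$, each flight lasts $\tau/N_i+O(h^2)$, and the velocity is within $\varepsilon/L+O(h)$ of $u_i^j$. So the trajectory lasts $L+O(h)$ and stays within $2\varepsilon+O(h)$ of $\gamma^j$ in the path norm. Its reversal is also an ideal trajectory.

*Step 4: conclusion.* Recall that $\rho=m\otimes dt$ along flights. By (4), for small $h$ the states on trajectories following $\gamma^j$ have $\rho$-measure at most $p_j/2$. The sum of these measures over $j$ is at least $(1-3\varepsilon)/2-O(h)$. The reversed trajectories occupy a disjoint set of the same measure.

Start the ideal motion from $\rho$. Outside an event of probability $3\varepsilon+T/L+O(h)$, its path on $[0,T]$ can be coupled to lie within $4\varepsilon+O(h)$ of a uniformly placed window of $\gamma$, run in a random direction. Every such window of $X$ has the law of $X|_{[0,T]}$, by stationarity and property 3.

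By Proposition 10, suitable BHS converge to this motion in probability at each time. The velocities are bounded in $L^2$, so the convergence also holds in $\|\cdot\|_T$. Let $h\to0$, $\varepsilon\to0$, $L\to\infty$ and $T\to\infty$ along a diagonal sequence. Skorokhod's representation theorem supplies the coupling. ∎

## 7 Approximation in Total Variation

The samplers of Section 6 are nearly deterministic, since their future is stored in the fine digits of the initial state. We now insert layers which erase those digits. The layers are fixed first, and the approximation between them is refined afterwards.

### 7.1 A Slab That Produces Densities

**Lemma 12. [Noise slab]** *For each $\varepsilon>0$ there is a slab such that, with probability greater than $1-\varepsilon$, a random entry of the free process leads to a regular path which leaves with its velocity changed by less than $\varepsilon$.*

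*Proof. Step 1: one path of full rank.* Consider fields $g=p(x_1)$ and paths with reflections at prescribed times, regardless of the bounce rate. We construct $p$ and a path for which the derivatives with respect to $2d$ reflection times are independent. Start with $p=0$ and $v_1>0$.

Suppose the path has left the support of $p$ with velocity $v$, where $v_1>0$. At a later point $x_1=a$, let $W\ne\mathbb R^{2d}$ be the span of the derivatives obtained so far. Add a layer $\kappa\chi((x_1-a)/\eta)\mathsf n$, where $\chi\ge0$ is a bump with $\chi(0)=1$, $\kappa>0$, and $\mathsf n$ is a unit vector near $e_2$. Reflect at $x_1=a$. Then $v_1$ stays positive.

The derivative with respect to the new reflection time, pulled back to just before the reflection, is $2(\langle v,\mathsf n\rangle\mathsf n,\kappa\mathsf n)+o(1)$ as $\eta\to0$. The linearized flow through the first half of the layer tends to $(\delta x,\delta v)\mapsto(\delta x,\delta v+\kappa\mathsf n\,\delta x_1/v_1)$. Pulled back to before the layer, the new derivative therefore tends to
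$$2\Big(\langle v,\mathsf n\rangle\mathsf n,\ \kappa\big(1-\langle v,\mathsf n\rangle\mathsf n_1/v_1\big)\mathsf n\Big).$$
As $\kappa$ and $\mathsf n$ vary, these vectors span $\mathbb R^{2d}$. One of them lies outside $W$, so the rank increases for small $\eta$. After $2d$ layers, which fit in a short interval, the rank is full.

*Step 2: the core.* Approximate this $p$ in $C^1$ by a trigonometric polynomial with positive second component. Let $\mathcal P$ be the open convex set of all such polynomials of at most that degree. The determinant of the $2d$ derivatives is real analytic in $p\in\mathcal P$, in the initial state on a given plane $x_1=\text{const}$, and in the reflection times. By Step 1 it is not identically zero. So for almost every $p$, it vanishes only on a null set of states and times.

Let $\chi\ge0$ be a bump supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. The field $M\chi(x_1)e_2$ preserves $v_1$. Under it, $v_2$ is a time change of the process which grows at unit rate and changes sign at rate $(v_2)_+$. For large $M$, there are thus at least $2d$ bounces in $|x_1|<\frac12$ with high probability.

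Replace $Me_2$ by a nearby $p\in\mathcal P$ outside the exceptional set for both planes $x_1=\pm\frac12$. By Lemma 1(b), the *core* $\chi p$ changes $v_1$ by an arbitrarily small amount and produces a regular path, with high probability. A regular path stays regular when extended, since the later evolution, with its bounce times fixed, is a local diffeomorphism.

*Step 3: protecting the velocity.* Cover almost all of the flux on $\{v_1>0\}$ by finitely many disjoint sets $C_j$ of diameter less than $\varepsilon/2$. Choose a flux-preserving bijection $S$ of $\{v_1>0\}$ which maps each $C_j$ onto a set $\{v_1\in I_j\}$, with $I_j$ an interval. Extend it to a rule, under which $v\mapsto-S^{-1}(-v)$ for $v_1<0$.

By Proposition 9, place a slab for this rule to the left of the core, and one for $S^{-1}$ to the right. A particle with velocity in $\pm C_j$ meets the core with $\pm v_1\in I_j$, keeps this property, and is returned to $\pm C_j$. The laws between the layers are bounded by the flux. So Lemma 2 shows that this description holds with high probability once the three layers are accurate enough. Finally, shrink the whole arrangement. ∎

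### 7.2 Crossings

For an absolutely continuous path on $[0,T]$, its *crossing list* at level $c$ consists of the triples $(t,x_t,\dot x_t)$ with $x_{t,1}=c$.

**Lemma 13. [Crossings]** *If $\|x^n-x\|_T\to0$, then the crossing lists converge, in length and entrywise, in measure with respect to $c$.*

*Proof.* The area formula states that
$$\int\sum_{t:\,x_{t,1}=c}F(t)\,dc=\int_0^TF(t)\,|\dot x_{t,1}|\,dt.\tag{5}$$
So for almost every $c$, the list of $x$ is finite and its crossings are transversal. By the intermediate value theorem, each crossing time is a limit of crossing times of $x^n$. By (5), the integrals of the list lengths converge. Hence the lengths converge in $L^1$, and the times converge in measure.

Choose a continuous $u$ for which $\int|\dot x_{t,1}|\min(1,|\dot x_t-u_t|)dt$ is small. The corresponding integrals for $x^n$ converge to it. By (5), for most $c$ the velocities in both lists are close to the values of $u$ at the listed times. ∎

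Assume (i) of Theorem 4, and take $Z^n$, with fields $g_n$, from Proposition 5. After passing to a subsequence, $V_r^n\to V_r$ almost surely for almost every $r$. By Lemma 13 and (5), we may also assume that almost every level $c$ is *typical*, in the following sense:

- the crossing lists of $Z^n$ converge almost surely to those of $Z$;
- each of these processes crosses the level transversally, at continuity points of its velocity, with intensity $m\,dt$.

### 7.3 Proof of Theorem 4

Let $p_t$ be the density of $P_t$ with respect to $\rho$, and put
$$\mathbf d(P',P)=\int_0^\infty e^{-t}\|P'_t-P_t\|\,dt.$$
For semigroups preserving $\rho$, the distance $\|P'_t-P_t\|$ is subadditive in $t$. So convergence in $\mathbf d$ gives, along a subsequence, convergence for almost every $t$ and then for every $t>0$. It suffices to make $\mathbf d$ small.

*Step 1: inserting noise into the given sampler.* Fix $h>0$. At each plane $x_1\in c+h\mathbb Z$, place a noise slab shrunk by $\lambda$. Cut the resulting field off outside a large ball, and call it $g_0$. Let
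$$D=\{x:\operatorname{dist}(x_1,c+h\mathbb Z)>\lambda\}.$$
For almost every $c$, all levels in $\partial D$ are typical and $m(\partial D)<\infty$. We call such a choice an *arrangement*.

Let $\tilde Z$ be the Markov process which moves as $Z$ in $D$, and as the BHS with field $g_0$ outside $D$. Its path alternates between *legs* in $D$ and *passages* outside.

This process preserves $\rho$. Indeed, by stationarity of $Z$, legs started from $\rho|_D$ at time zero and with intensity $m\,dt$ afterwards have total law $\rho|_D$ at every time. They end with intensity $m\,dt$. The analogous statement holds for passages. By induction on the number of pieces, $\tilde Z$ started from $\rho$ has crossing intensity at most $m\,dt$ and marginals at most $\rho$. So it does not explode, and its marginals equal $\rho$.

Fix $r>0$ and put $u(s,z)=P_{r-s}(z,\cdot)$. By the strong Markov property, the conditional mean of $u$ does not change over a leg stopped at time $r$. Summing the increments over the pieces gives
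$$\|\tilde P_r-P_r\|\le4\pi(D^c)+\mathbb E\sum\|u(\text{end})-u(\text{start})\|,\tag{6}$$
where the sum is over complete passages within $[0,r]$.

Average over $c\in[0,h]$. The starts and the ends of passages then have intensity at most $h^{-1}|v_1|\rho\,ds$. Let $\lambda\to0$, and then let the accuracy in Lemma 12 improve and the cutoff radius grow. By Lemma 1(b), the rate $\beta$ of irregular passages tends to zero. The distance between the start and the end of a passage tends to zero in measure. For $s<r$, the map $u$ takes values in the separable space $L^1(\rho)$. By Lemma 2, the average of (6) tends to zero.

Consequently, for each $h$ there is a sequence of arrangements along which
$$\beta\to0,\qquad\pi(D^c)\to0,\qquad\|\tilde P_r-P_r\|\to0\ \text{ for every }r>0.\tag{7}$$

*Step 2: replacing the legs.* Fix one arrangement. Let $\hat P^n$ be the BHS with the compactly supported field $g_0+\chi_ng_n$. Here $\chi_n$ is a smooth cutoff, supported in $D$ and equal to one outside a thin collar of $\partial D$. Legs of $Z^n$ cross the collar transversally, and $g_n$ is bounded. By Lemma 1(b), the collar can be taken so thin that it does not affect the weak limits below.

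Fix $t>0$. Let $\alpha$ be the time and state at the end of the leg containing time $0$. Let $\alpha'$ be the time and state at the start of the leg containing time $t$. Each is undefined if there is no such point in $[0,t]$. By Section 7.2 and stationarity, the law of $(Z_0,\alpha)$ under $\hat P^n$ converges weakly to its law under $\tilde P$. By reversal, so does the law of $(\alpha',Z_t)$.

Let $K_n$ and $K$ be the kernels from the start of a leg to its end, under $\hat P^n$ and $\tilde P$. They are contractions on densities in $L^1(m\,dt)$. The crossing lists converge and have equal expected lengths, so the joint measures of start and end converge weakly. Both marginals are bounded by $m\,dt$. No mass escapes, because by Poincaré recurrence a leg of $Z$ that starts also ends. It follows that $fK_n\to fK$ weakly in $L^1$, first for $f\in C_c$ and then for all $f\in L^1$.

Let $N$ be the kernel from the start of a passage to its end, restricted to regular passages. It has a density and does not depend on $n$. It maps weakly convergent sequences in $L^1$ to norm convergent ones. To see this, approximate the bounded $L^1$-valued map $\alpha\mapsto N(\alpha,\cdot)$ by simple functions and use uniform integrability. By induction,
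$$N(K_nN)^j(\alpha,\cdot)\to N(KN)^j(\alpha,\cdot)\quad\text{in }L^1,\qquad j\ge0.\tag{8}$$

Let $G_n(\alpha,\alpha')$ and $G(\alpha,\alpha')$ be the sums over $j$ of the densities in (8). Set them to zero if an argument is undefined.

Consider paths that lie in $D$ at times $0$ and $t$ and make at least one passage in between, all of them regular. On this event, the law of $(Z_0,\alpha,\alpha',Z_t)$ under $\hat P^n$ has density $G_n(\alpha,\alpha')$ with respect to the product of the laws of $(Z_0,\alpha)$ and $(\alpha',Z_t)$. This holds because the second factor is $m\,dt$ followed by a leg surviving until time $t$. The same statement holds for $\tilde P$ and $G$.

Let $\phi\ge0$ be bounded and continuous on $\mathbb R^{2d}\times\mathbb R^{2d}$. Under the respective product laws, define
$$e_n=\mathbb E\big(\phi(Z_0,Z_t)-G_n(\alpha,\alpha')\big)_+,\qquad e=\mathbb E\big(\phi(Z_0,Z_t)-G(\alpha,\alpha')\big)_+.$$
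The law of $(Z_0,Z_t)$ under $\hat P^n$ dominates $\phi\cdot\rho\otimes\rho$, up to a measure of mass $e_n$.

The laws of $\alpha$ and $\alpha'$ are bounded by the finite measure $m\,dt$ on $[0,t]$. So by (8), replacing $G_n$ with $G$ cannot decrease $\limsup e_n$. Skorokhod's representation and Lemma 2 then give $\limsup e_n\le e$. Hence
$$\limsup_n\|\hat P_t^n-P_t\|\le2e+2\|\phi-p_t\|_{L^1(\rho\otimes\rho)}.\tag{9}$$

*Step 3: bounding $e$.* Fix $s<t/4$. Let $\mathbb P^\otimes$ be the product of the laws of $\tilde Z|_{[0,s]}$ and $\tilde Z|_{[t-s,t]}$. By the Markov property, the joint law of these two pieces differs from $\phi(Z_0,Z_t)\,\mathbb P^\otimes$ in total variation by at most
$$\eta=\|\tilde P_{t-2s}-P_{t-2s}\|+\|p_{t-2s}-\phi\|_{L^1}+\mathbb E^\otimes\big|\phi(Z_s,Z_{t-s})-\phi(Z_0,Z_t)\big|.$$

If $X_0,X_t\in D$ and both pieces meet $\partial D$, then $\alpha$ and $\alpha'$ can be read from the pieces. A piece meets $\partial D$ whenever its first coordinate changes by more than $h$. An irregular passage occurs with probability at most $\beta t$. Comparing with the density $G$ from Step 2 gives
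$$e\le\eta+\beta t+2\|\phi\|_\infty\Big(\pi(D^c)+\mathbb P\big(|\tilde X_{s,1}-\tilde X_{0,1}|\le h\big)\Big).\tag{10}$$

Now take limits in (9) and (10), in the following order.

1. Along the arrangements in (7), $\beta$ and $\pi(D^c)$ vanish, and $\tilde P$ is replaced by $P$.
2. As $h\to0$, the last probability in (10) vanishes, because $P_s$ has a density.
3. As $s\to0$, the last term of $\eta$ vanishes by right continuity and stationarity. Also $p_{t-2s}\to p_t$ in $L^1$. Indeed, $P$ is strongly continuous on $L^1(\rho)$, and by property 3 so is its action on densities.
4. Let $\phi\to p_t$ in $L^1$.

The samplers $\hat P^n$ do not depend on $t$, $s$ or $\phi$. So for every $t>0$, the iterated upper limit of $\|\hat P^n_t-P_t\|$ over $n$, the arrangements and $h$ is zero. By Fatou's lemma, the same holds for $\mathbf d(\hat P^n,P)$. This proves (iii). ∎

## 8 Conclusion

This work identifies the Markov processes with transition densities that are total variation limits of Bouncy Hybrid Samplers. They are exactly the kinetic samplers. A single vector field, without refreshment, can therefore reproduce any such sampler, and optimizing over the field is at least as effective as optimizing over all of them.

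Two questions remain open. The first is whether the convergence can be made uniform over starting points in a compact set. The second is how many bounces per unit time a given accuracy requires. By Corollary 6, a practical theory of the best $g$ has to charge for bounces or restrict the regularity of the field.
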